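# Acceleration without a Lyapunov function of bounded order: Prox-NAG-GS on regularized quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Rates of first-order methods are usually proved with a Lyapunov function built from a few consecutive iterates. We show that, for a natural method, no bounded construction of this kind reaches the true rate, and we quantify the loss. The method is Prox-NAG-GS with constant parameters. The problems consist of a quadratic with condition number at most $\kappa$ plus a closed convex regularizer, in any dimension. A Lyapunov function has order $d=m+2q$ if it accesses the regularizer only through $m$ steps of the method and $q$ further oracle calls, placed by continuous, rotation-equivariant rules. It need not be quadratic or continuous. We prove that a tuning whose mere convergence can be established at order $d$ has rate no better than $1-O(\kappa^{-1/2-1/(4d+2)})$, even without a regularizer. Conversely, we construct tunings and Lyapunov functions of order at most $d$ that give the rate $1-\Omega(\kappa^{-1/2-32/(d+1)})$. The best exponents for $d=0,1,2,3$ are exactly $1$, $2/3$, $3/5$ and $4/7$. Order $\Theta(\log\kappa)$ is necessary and sufficient to prove acceleration.

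**Keywords:** composite optimization; semi-implicit methods; Lyapunov analysis; lower bounds; Zames–Falb multipliers

## 1. Introduction

Consider the composite problem
$$
\min_x\ F(x):=f(x)+r(x), \tag{1}
$$
where $f$ is $L$-smooth and $\mu$-strongly convex, $r$ is convex, and $\kappa=L/\mu$. Accelerated proximal methods converge at a rate $1-\Theta(\kappa^{-1/2})$, and their proofs are short. One exhibits a function of the last few iterates that decreases at every step. The size of this function does not depend on $\kappa$. The pattern is so reliable that the search for such functions has been automated [5, 6, 7].

Wiykiynyuy, Ekuri and Leplat [1] introduced Prox-NAG-GS, a proximal version of the semi-implicit method NAG-GS [2]. It evaluates the gradient on one sequence and produces proximal points on another. They proved a non-accelerated linear rate with a Lyapunov function of the two current points. On Elastic Net and Group Lasso problems, where $f$ is quadratic, their tuned method needed fewer iterations than FISTA [3]. They asked whether a sharper analysis could cover larger steps and give accelerated rates.

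We show that the obstacle is the size of the proof. On regularized quadratics the method has accelerated tunings, but no Lyapunov function of bounded size can show that these tunings converge at all. We measure size by an *order* $d=m+2q$. Here $m$ counts the steps of the method, and $q$ the additional oracle calls to $r$, that are needed to evaluate the function. The additional calls may be adaptive, provided their rules are continuous and rotation-equivariant (Section 2.3).

Our results concern constant parameters, quadratic $f$, arbitrary closed convex $r$ and unrestricted dimension.

1. **A barrier at every order.** A tuning that admits a Lyapunov function of order $d$ has rate no better than $1-O(\kappa^{-(d+1)/(2d+1)})$, with an absolute constant (Theorem 1). The function used in [1] has order zero, so no function of the same data can cover a tuning faster than $1-O(1/\kappa)$.
2. **A converse.** Order $d$ suffices for the rate $1-\Omega(\kappa^{-1/2-32/(d+1)})$. For $d\le3$, the construction attains the exponent of the barrier (Theorem 2).
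3. **The cost of acceleration.** The order needed to prove a rate $1-\Omega(\kappa^{-1/2})$ is $\Theta(\log\kappa)$ (Corollary 1).

The reason is a delay of half a step. In Prox-NAG-GS, the subgradient at the proximal point $v_k$ is naturally paired with $(v_k+v_{k-1})/2$, and convexity gives no sign to this pairing. A proof must imitate it with valid inequalities. This amounts to approximating a half-step shift by a rational filter, whose degree is bounded by the order of the proof.

Section 2 defines the problem, the method and the class of Lyapunov functions. Section 3 proves the barrier, Section 4 gives the construction, and Section 5 concludes.

### 1.1. Related work

**Lyapunov analysis.** Semidefinite programs decide whether a given method has a quadratic Lyapunov function of a prescribed form [5, 6]. Integral quadratic constraints [7, 10] provide related tests, based on Zames–Falb multipliers [8, 9]. For the proximal triple momentum method, a one-step function already proves the accelerated rate [4]. We study how the size of the function must grow when the parameters and the function are both chosen freely.

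**Obstructions.** The cycles of [13, 14] show that a tuning does not converge. Dual certificates can exclude all Zames–Falb multipliers [11], and they yield destabilizing nonlinearities in higher dimension [12]. We borrow the use of rotating trajectories from these works. Our trajectories differ in that they need only be consistent with a convex function over a short window. They therefore also exist for tunings that do converge. For switched linear systems, it is known that Lyapunov functions can require arbitrarily high complexity [15]. We know of no earlier tradeoff between the order of a Lyapunov function and the condition-number exponent of an optimization method.

**Heavy-ball and alternating methods.** For $r=0$, Prox-NAG-GS is Polyak's heavy-ball method [19]. No constant tuning of that method accelerates on all smooth strongly convex functions [13], which is why we take $f$ quadratic. The family below also contains the Arrow–Hurwicz method [18] for regularized least squares. For alternating descent-ascent, intricate numerical certificates are reported in [16]. For alternating mirror descent, modified energies of increasing order give increasingly good upper bounds [17, 20]. Those results are close in spirit to Section 4, but they do not show that the order has to grow.

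## 2. Composite problem and Lyapunov functions

### 2.1. Problem class

Fix $0<\mu<L$. In (1), let $f$ be a quadratic on a Euclidean space $\mathcal X$, with Hessian $\mu I\preceq H\preceq LI$, and let $r$ be proper, closed and convex. Translate the minimizer to the origin, move the linear part of $f$ into $r$, and subtract constants. This only translates the iterates, and gives the following form.

**Assumption 1.** We have $f(x)=\frac12\langle Hx,x\rangle$ with $\mu I\preceq H\preceq LI$. The function $r$ is closed and convex, and $r\ge0=r(0)$.

The conjugate $r^*$ is then nonnegative as well. Working in this form lets a Lyapunov function use the minimizer and the optimal value freely.

### 2.2. The algorithm

A *tuning* is a triple $a\in(0,1]$, $b\in[0,1]$, $\eta>0$. The iteration is
$$
\begin{aligned}
x_{k+1}&=(1-a)x_k+av_k,\\
v_{k+1}&=\operatorname{prox}_{\eta r}\big((1-b)v_k+bx_{k+1}-\eta Hx_{k+1}\big).
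\end{aligned} \tag{2}
$$
The constant-parameter regime of [1] is $b=a$, $\eta=a/\widehat\mu$. Put
$$
h=a\eta,\qquad \beta=(1-a)(1-b),\qquad \delta=1-\beta\ge a,\qquad \tau=\frac{hL}{2(1+\beta)}.
$$
Let $s_k\in\partial r(v_k)$, $k\ge1$, be the subgradient given by the proximal step. Eliminating $v_k$ and $v_{k-1}$ shows that (2) is equivalent to $s_k\in\partial r(v_k)$ together with
$$
av_k=x_{k+1}-(1-a)x_k,\qquad -hs_k=x_{k+1}-(1+\beta-hH)x_k+\beta x_{k-1}. \tag{3}
$$

The *rate* $\varrho$ of a tuning is the supremum of $\limsup_k\|x_k\|^{1/k}$ over all problems satisfying Assumption 1 and all starts $x_0=v_0\in\operatorname{dom}r$.

**Lemma 1 (Linear bounds).** *If $\tau>1$, then $\varrho>1$. In all cases,*
$$1-\varrho\le\min\{\delta,\ 8\tau/(\kappa\delta)\}.$$
*Both statements already hold for $r=0$ in dimension one.*

*Proof.* For $H=\lambda$ and $r=0$, the characteristic polynomial of (3) is $z^2-(1+\beta-h\lambda)z+\beta$. The number $1$ is not a root. Hence the start $x_0=x_1=1$ has rate equal to the largest modulus of the roots $z_1,z_2$.

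If $\tau>1$ and $\lambda=L$, the polynomial is negative at $-1$, so it has a root below $-1$.

For $\lambda=\mu$, we have $z_1z_2=\beta$, so $\varrho\ge\sqrt\beta\ge1-\delta$. Moreover,
$$\frac1{1-z_1}+\frac1{1-z_2}=\frac{\delta+h\mu}{h\mu}.$$
One root therefore satisfies $|1-z|\le2h\mu/\delta\le8\tau/(\kappa\delta)$. ∎

### 2.3. Lyapunov functions of finite order

A *state* is a triple $\xi=(x,v,u)$, where $x\in\mathcal X$, $v\in\operatorname{dom}r$, and $u$ is a bounded sequence in $\mathcal X$. We call $u$ the *archive*. It lets a Lyapunov function use arbitrarily old iterates.

A *scheme with $m$ steps and $q$ probes* acts on a state as follows.

1. It runs $m$ steps of (2) from $(x_0,v_0)=(x,v)$ and records $x_j$, $v_j$ and $r(v_j)$ for $0\le j\le m$.
2. For $i=1,\dots,q$, it chooses a point $y^i$ and makes a probe, whose kind is fixed in advance:
   - a *proximal probe* returns $\operatorname{prox}_{\gamma_ir}(y^i)$ and the value of $r$ there, for a fixed $\gamma_i>0$;
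   - a *value probe* returns $r(y^i)$;
   - a *conjugate probe* returns $r^*(y^i)$.

The point $y^i$ is a function of $H$ and of the vectors seen so far: $u$, the $x_j$ and $v_j$, and the outputs of earlier proximal probes. For each $H$, this function must be continuous, with the supremum norm on $u$. It must also be *equivariant*: if all its vector arguments are multiplied by an orthogonal matrix commuting with $H$, then so is $y^i$.

The *transcript* of $\xi$ consists of $u$ and everything recorded or returned. The *successor* of $\xi$ is $\xi^+=(x_1,v_1,u^+)$. The archive $u^+$ is obtained by placing $x$, $v$ and the outputs of the proximal probes in front of $u$.

**Definition 1.** A *Lyapunov function of order $d=m+2q$* for a tuning is a function $V$ of $H$ and of the transcript of such a scheme. It takes values in $[0,\infty]$, is finite whenever all recorded and returned values are finite, and satisfies
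$$
V(\xi^+)+\|x\|^2\le V(\xi) \tag{4}
$$
for every problem satisfying Assumption 1 and every state.

The scheme and $V$ may depend on $\mu$, $L$, the tuning and the dimension. No regularity of $V$ is required. A contraction $V(\xi^+)\le\rho^2V(\xi)$ with $\rho<1$ and $V\ge\|x\|^2$ gives (4) after rescaling.

**Remark 1 (Scope).** The function $F(v)-F^\star+c_1\|v\|^2+c_2\|x\|^2$ of [1] has order zero. A function of the iterates, function values and subgradients of $m$ consecutive steps has order $m$. Values and gradients of $f$ are free, since $H$ is known. One probe pays for $F(x)$, for a forward-backward envelope, for $r$ at an average of past iterates, or for $r^*$ at an average of past subgradients.

Inequality (4) is required for every archive. Thus old vectors can be kept for free, but facts about $r$ at those vectors cannot. Some limit of this kind is necessary, because $\sum_{k\ge0}\|x_k\|^2$ satisfies (4) for any linearly convergent tuning.

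## 3. The barrier

We first prove an obstruction for rational multipliers. We then turn it into a non-convergent sequence that a given scheme cannot distinguish from a run of the method.

Throughout, for $\theta\in[0,\pi]$, we write
$$w=e^{i\theta},\qquad \sigma=\sin(\theta/2),\qquad t=\sigma^2.$$

### 3.1. Multipliers of low order

A *multiplier* is a function
$$
M(w)=1-\sum_{\ell\in\mathbb Z}c_\ell w^\ell,\qquad c_\ell\ge0,\qquad \sum_\ell c_\ell\le1,\qquad c_0<1.
$$
It represents the pairing $\langle s_k,\ v_k-\sum_\ell c_\ell v_{k+\ell}\rangle$. Its deviation from a half-step shift is measured by
$$
\phi(\theta):=\operatorname{Im}\big(e^{i\theta/2}M(w)\big)=\sigma-\sum_\ell c_\ell\sin\big((\ell+\tfrac12)\theta\big). \tag{5}
$$
We say that $M$ has *order at most $d$* if $\phi/\sigma=P(t)/Q(t)$ for real polynomials $P,Q$ of degree at most $d$. Note that, for $-d-1\le\ell\le d$, the function $\sin((\ell+\frac12)\theta)/\sigma$ is a polynomial in $t$ of degree at most $d$.

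For $\tau\le1$, let $\Theta$ be the set of $4d+3$ angles whose values of $t$ form an equally spaced grid of $[\tau/4,\tau/2]$, endpoints included.

**Lemma 2 (Approximation bound).** *Let $M$ have order at most $d$, with $c_0=0$. Then some $\theta\in\Theta$ satisfies*
$$|\phi(\theta)|/\sigma\ge\varepsilon:=\tfrac14(10^{-5}\tau)^d.$$

*Proof.* Put $R(t)=\phi/\sigma=P/Q$. This function is continuous on $(0,1]$.

We first find a set on which $R$ is large. By (5) and orthogonality,
$$\int_0^\pi\phi\,\sigma\,d\theta=\frac\pi2(1+c_{-1})\ge\frac\pi2.$$
Since $|\phi|\le2$ and $\int_0^\pi\sigma\,d\theta=2$, the set of angles with $\phi\ge1/4$ has measure at least $(\pi-1)/4>1/2$. As $dt=\frac12\sin\theta\,d\theta$, its image $A$ in the variable $t$ has measure at least $1-\cos\frac14>\frac1{33}$. On $A$, we have $R\ge1/4$.

Suppose that $|R|<\varepsilon$ on the grid. Then $P^2-\varepsilon^2Q^2$ is a nonzero polynomial, so $|R|=\varepsilon$ has at most $2d$ solutions. At least half of the $4d+2$ grid intervals contain no solution. Their union $E$ satisfies $|E|\ge\tau/8$, and $|R|<\varepsilon$ on $E$.

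For measurable sets $A,E\subset[0,1]$ of positive measure and any $z\in\mathbb C$,
$$
\frac1{|A|}\int_A\log|t-z|\,dt-\frac1{|E|}\int_E\log|t-z|\,dt\le\log\frac{6e}{|E|}. \tag{6}
$$
Indeed, if $|z|\le2$, the first mean is at most $\log3$. The second is at least $\log(|E|/(2e))$, its value for a real $z$ at the center of an interval. If $|z|>2$, the difference is at most $\log3$.

Apply (6) to the zeros of $P$, and then to the zeros of $Q$ with the two sets exchanged. This gives
$$
\frac1{|E|}\int_E\log|R|\,dt\ \ge\ \log\frac14+d\log\frac{|A||E|}{(6e)^2}\ \ge\ \log\varepsilon,
$$
because $8\cdot33\cdot(6e)^2<10^5$. This contradicts $|R|<\varepsilon$ on $E$. ∎

The linear relations (3) lead to the symbol
$$
S_M(\theta,\lambda):=\operatorname{Re}\Big[M(w)\,(w-1+a)\,\big(w^{-1}+\beta w-1-\beta+h\lambda\big)\Big].
$$

**Lemma 3 (Failure of positivity).** *Assume that*
$$
\kappa\ge8,\qquad \tau\le1,\qquad \delta<(10^{-5}\tau)^{d+1}. \tag{7}
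$$
*For every multiplier of order at most $d$, there is $(\theta,\lambda)\in\Theta\times\{\mu,L\}$ with $S_M(\theta,\lambda)<0$.*

*Proof.* After dividing $M$ by $1-c_0$, we may assume that $c_0=0$. Take $\theta$ from Lemma 2. Since $t\ge\tau/4$,
$$\sigma|\phi|\ge\frac\tau{16}(10^{-5}\tau)^d>13\delta.$$
The last factor in $S_M$ equals $G_\lambda-i\delta\sin\theta$, where $G_\lambda=h\lambda-2(1+\beta)t$. We have $G_L\ge\tau$ and $G_\mu\le-\tau/4$. Choose $\lambda$ so that $G_\lambda$ has the sign of $\phi$.

Now $\operatorname{Re}[(w-1)M]=-2\sigma\phi$ and $|M|\le2$. Also $a\le\delta\le\sigma$, so $|w-1+a|\le3\sigma$, while $\sin\theta\le2\sigma$. Using $t\le\tau/2\le2|G_\lambda|$, we obtain
$$
S_M\le|G_\lambda|\big(-2\sigma|\phi|+2a\big)+12\delta t\le|G_\lambda|\big(-2\sigma|\phi|+26\delta\big)<0.\qquad∎
$$

### 3.2. A sequence that is locally a run

A scheme may probe $r$ at points of its choice, and we must answer consistently. For each weighting of the consistency conditions, we choose the answers so that all terms involving the queries cancel. A scalar multiplier of low order remains, and Lemma 3 applies. A fixed-point argument, familiar from the existence of market equilibria [21], then gives all the conditions at once.

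**Proposition 1 (False orbit).** *Assume (7), and fix a scheme with $m+2q=d$. In dimension $16d+12$, there are a matrix $H$, Lipschitz functions $r_k$ satisfying Assumption 1, and states $\xi_k=(x_k,v_k,u_k)$ such that, for all $k\ge0$:*

1. *$\|x_k\|=1$;*
2. *under $r_k$, the successor of $\xi_k$ is $\xi_{k+1}$, and the transcript of $\xi_k$ has finite values;*
3. *the transcripts of $\xi_{k+1}$ under $r_k$ and under $r_{k+1}$ coincide.*

*Proof.* **Step 1: rotating data.** Let $\mathcal X=\mathbb C^{\Theta\times\{\mu,L\}}$, viewed as a real Euclidean space. On the coordinate $(\theta,\lambda)$, let $H$ multiply by $\lambda$ and let $U$ multiply by $e^{-i\theta}$. Then $U$ is orthogonal and commutes with $H$.

The unknowns are a unit vector $x$ and vectors $v^1,\dots,v^q$. Put
$$
v^0=\frac1a(U-1+a)x,\qquad s^0=-\frac1h\big(U+\beta U^{-1}-1-\beta+hH\big)x.
$$
A subscript $k\in\mathbb Z$ denotes multiplication by $U^k$. The sequences $x_k,v^0_k,s^0_k$ satisfy (3).

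If probe $i$ is proximal, declare $v^i_k$ to be its output at time $k$. Form the archive $u_k$ from the iterates and declared outputs at all earlier times, and set $\xi_k=(x_k,v_k^0,u_k)$. By equivariance, the query rules applied to these data give points $y^i_k=U^ky^i$. For $i\ge1$, define
$$
s^i=\begin{cases}y^i-v^i&\text{for a proximal or value probe},\\ y^i&\text{for a conjugate probe}.\end{cases}
$$
These vectors depend continuously on the unknowns.

Let
$$
\mathcal P=\{(0,k):0\le k\le m+1\}\cup\{(i,k):1\le i\le q,\ k\in\{0,1\}\},\qquad \mathcal C=\mathcal P\setminus\{(0,0)\}.
$$
Write $v_{(i,k)}=v^i_k$, $s_{(i,k)}=s^i_k$ and $v_\star=0$. We will choose the unknowns so that
$$
g_{c,p}:=\langle s_c,\ v_c-v_p\rangle\ge0\qquad\text{for all }c\in\mathcal C,\ p\in\mathcal P\cup\{\star\}. \tag{8}
$$

**Step 2: elimination of the probes.** Let $\pi=(\pi_{c,p})$ be strictly positive weights. Let $\pi_i$ be the total weight of the pairs whose first entry has the form $(i,k)$. For $0\le i,j\le q$, put
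$$Z_{ij}(w)=\frac1{\pi_i}\sum_{k,k'}\pi_{(i,k),(j,k')}\,w^{k'-k}.$$
Since $U$ is orthogonal,
$$
\pi\cdot g=\sum_{i=0}^q\pi_i\Big\langle s^i,\ v^i-\sum_{j=0}^qZ_{ij}(U)v^j\Big\rangle. \tag{9}
$$
The coefficients of $Z$ are nonnegative. Every row sum of $Z(1)$ is less than one, because the pairs $(c,\star)$ have positive weight.

Let $Z'$ be the block with $i,j\ge1$, and choose
$$(v^i)_{i\ge1}=(I-Z'(U))^{-1}Z_{\cdot0}(U)\,v^0.$$
By the Neumann series, each entry of $(I-Z')^{-1}Z_{\cdot0}$ has nonnegative coefficients. Their sum is at most one, since $(I-Z'(1))\mathbf 1\ge Z_{\cdot0}(1)$. Hence $\|v^i\|\le\|v^0\|\le2/a$.

With this choice, the terms $i\ge1$ in (9) vanish, whatever the queries are. What remains is $\pi_0\langle s^0,M(U)v^0\rangle$, where
$$M=1-Z_{00}-Z_{0\cdot}(I-Z')^{-1}Z_{\cdot0}.$$
The last term is absent if $q=0$. The bounds on the coefficients show that $M$ is a multiplier.

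We check its order. The powers of $w$ that occur lie in the following ranges, where $i,j\ge1$.

| $Z_{00}$ | $Z_{0j}$ | $Z_{i0}$ | $Z_{ij}$ |
|---|---|---|---|
| $[-m-1,\,m]$ | $[-m-1,\,0]$ | $[-1,\,m+1]$ | $[-1,\,1]$ |

The determinant $\Delta=\det(I-Z')$ has no zero on the unit circle, and its powers lie in $[-q,q]$. By the adjugate formula, the powers of $\Delta M$ lie in $[-m-q-1,m+q]$. Therefore
$$M(w)=\frac{(\Delta M)(w)\,\Delta(w^{-1})}{|\Delta(w)|^2}$$
has a numerator with real coefficients and powers in $[-d-1,d]$. The denominator is a polynomial in $t$ of degree at most $2q$. Thus $M$ has order at most $d$.

Computing coordinate by coordinate gives
$$\pi\cdot g=-\frac{\pi_0}{ah}\sum_{\theta,\lambda}|x_{\theta,\lambda}|^2\,S_M(\theta,\lambda).$$
Choose the unit vector $x$ with nonnegative real coordinates whose squares are proportional to $\max\{-S_M(\theta,\lambda),0\}$. This is possible by Lemma 3. All the unknowns are now continuous functions of $\pi$, and $\pi\cdot g(\pi)>0$.

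**Step 3: a fixed point.** For small $\epsilon>0$, let $\Sigma_\epsilon$ be the set of weights with sum one and entries at least $\epsilon$. Brouwer's theorem gives a fixed point $\pi^\epsilon$ of the map $\pi\mapsto\operatorname{proj}_{\Sigma_\epsilon}(\pi-g(\pi))$. It satisfies
$$\pi\cdot g(\pi^\epsilon)\ge\pi^\epsilon\cdot g(\pi^\epsilon)>0\qquad\text{for all }\pi\in\Sigma_\epsilon.$$
The unknowns stay in a compact set, and $g$ is a continuous function of them. Take a convergent subsequence as $\epsilon\to0$. In the limit, $\pi\cdot g\ge0$ for every strictly positive $\pi$. This proves (8).

**Step 4: the regularizers.** Choose $K$ larger than every $\|s^i\|$, $0\le i\le q$, and larger than $\|s^i\|/\gamma_i$ for each proximal probe. Put
$$C_k=U^k\operatorname{conv}\big(\{0\}\cup\{v_p:p\in\mathcal P\}\big),\qquad r_k=K\operatorname{dist}(\cdot,C_k).$$
At a point of $C_k$, the subgradients of $r_k$ are the normal vectors of norm at most $K$. By (8), $U^ks_c$ is normal to $C_k$ at $U^kv_c$ for every $c\in\mathcal C$.

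Hence, under $r_k$, the first $m+1$ steps from $(x_k,v_k^0)$ reproduce our sequences, and all the recorded values of $r_k$ are zero. By induction on $i$, at both times $j\in\{k,k+1\}$:

- a proximal probe returns $v^i_j$ and the value zero;
- a value probe returns $K\|s^i\|$, since $v_j^i$ is the projection of $y_j^i$ onto $C_k$;
- a conjugate probe returns $\langle s^i,v^i\rangle$, since $y^i_j\in\partial r_k(v^i_j)$.

These answers are finite and depend only on $j$. The three claims follow. ∎

### 3.3. The lower bound

**Theorem 1 (Barrier).** *If a tuning of (2) admits a Lyapunov function of order $d$ in the sense of Definition 1, then its rate satisfies*
$$1-\varrho\le10^6\,\kappa^{-\frac{d+1}{2d+1}}=10^6\,\kappa^{-\frac12-\frac1{4d+2}}.$$
*This bound already holds for its rate on one-dimensional quadratics with $r=0$.*

*Proof.* The claim is trivial for $\kappa<8$, and it follows from Lemma 1 if $\tau>1$. Assume that $\kappa\ge8$ and $\tau\le1$.

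Suppose that (7) holds, and take the sequence of Proposition 1. Let $V_k$ be the value of $V$ at $\xi_k$ under $r_k$. It is finite. By (4) and the agreement of the transcripts, $V_{k+1}\le V_k-1$ for all $k$. This contradicts $V\ge0$.

Therefore $\tau\le10^5\delta^{1/(d+1)}$, and Lemma 1 gives
$$1-\varrho\le\min\big\{\delta,\ 8\cdot10^5\,\kappa^{-1}\delta^{-d/(d+1)}\big\}.$$
Use the first bound if $\delta\le\kappa^{-(d+1)/(2d+1)}$, and the second otherwise. ∎

**Remark 2 (Other forms of proof).** The term $\|x\|^2$ in (4) can be replaced by any function of $\|x\|$ that is positive at $1$. Also, a real rational multiplier of degree at most $d$ has order at most $d$. By Lemma 3, the bound of Theorem 1 therefore holds for every tuning that passes the Zames–Falb test $S_M\ge0$ with such a multiplier, wherever its poles are placed.

**Remark 3 (Arrow–Hurwicz).** Take $b=0$, $a<1$ and $y_k=H^{1/2}x_k$. Then (2) is the Arrow–Hurwicz method for
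$$\min_v\max_y\ r(v)+\langle H^{1/2}v,y\rangle-\tfrac12\|y\|^2,$$
with primal step $\eta$ and dual step $a/(1-a)$. Theorem 1 covers all constant steps of this method.

## 4. Lyapunov functions of increasing order

We now take $b=a$ and $\eta=a/\mu$. This is the regime of [1] with $\widehat\mu=\mu$. We construct multipliers, derive a one-step inequality, and then show that the resulting function is nonnegative.

### 4.1. Approximating the half-step shift

**Lemma 4 (Flat multipliers).** *Let $(m,p)=(m,m+1)$ with $0\le m\le3$, or let $(m,p)=(64n,n+2)$ with an integer $n\ge1$. There is a multiplier whose coefficients $c_\ell$ are supported on $-m-1\le\ell\le m$ and which satisfies*
$$\sum_\ell c_\ell\le\frac56,\qquad 0\le\sigma\phi\le(174\,t)^p\quad\text{on }[0,\pi]. \tag{10}$$

*Proof.* Given $B(\theta)=\sum_{j=0}^mB_j\sin((j+\frac12)\theta)$, set $c_j=\max\{B_j,0\}$ and $c_{-j-1}=\max\{-B_j,0\}$. Then $\phi=\sigma-B$ and $\sum c_\ell=\sum|B_j|$.

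For $m\le3$, take $B_0=0$ and the following coefficients.

| $m$ | $(B_1,\dots,B_m)$ | $\phi$ | $\sum c_\ell$ |
|---|---|---|---|
| 0 | none | $\sigma$ | $0$ |
| 1 | $(1/3)$ | $\frac43\sigma^3$ | $1/3$ |
| 2 | $(1/2,\,-1/10)$ | $\frac85\sigma^5$ | $3/5$ |
| 3 | $(3/5,\,-1/5,\,1/35)$ | $\frac{64}{35}\sigma^7$ | $29/35$ |

For $m=64n$, take $B=\sigma\chi(t)$, where $\chi$ is the Bernstein polynomial
$$\chi(t)=\sum_{j=0}^{2n-1}\min\{1,\,2-j/n\}\binom mjt^j(1-t)^{m-j}.$$
The difference $1-\chi(t)$ is nonnegative and at most the probability that a binomial variable with parameters $(m,t)$ exceeds $n$. Hence
$$0\le\sigma\phi=t(1-\chi)\le t\binom m{n+1}t^{n+1}\le t(64e\,t)^{n+1}\le(174\,t)^{n+2}.$$

It remains to bound $\sum|B_j|$. Put $t_0=1/32$. Differentiating and integrating the Bernstein basis gives
$$\chi(1)=0,\qquad 0\le-\chi'\le\frac2{t_0},\qquad \int_0^1\chi\le t_0,\qquad \int_0^1t\chi\le t_0^2.$$
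Cauchy–Schwarz then gives $\int t^{1/2}\chi\le t_0^{3/2}$. Since $\chi$ is decreasing and $0\le\chi\le1$, we also have $\int t^{-1/2}\chi\le2t_0^{1/2}$ and $\chi(1/2)\le2t_0$.

We estimate norms in $L^2(0,\pi)$, using $d\theta=dt/\sqrt{t(1-t)}$. Splitting at $t=1/2$ gives
$$\|B\|^2=\int_0^1\sqrt{\frac t{1-t}}\,\chi^2\,dt\le\sqrt2\,t_0^{3/2}+2\pi t_0^2\le3t_0^{3/2}.$$
Next, $B'=\cos(\theta/2)(\chi/2+t\chi')$ and $\chi\chi'\le0$. An integration by parts in the last integral gives
$$\|B'\|^2\le\frac14\int_0^1t^{-1/2}\chi\,dt+\frac2{t_0}\int_0^1t^{3/2}(-\chi')\,dt\le\frac72\,t_0^{1/2}.$$

We conclude as in Carlson's inequality. For $A>0$,
$$\sum_{j\ge0}\frac1{A^2+(j+\frac12)^2}=\frac{\pi\tanh(\pi A)}{2A}\le\frac\pi{2A}.$$
Cauchy–Schwarz and Parseval's identity give $(\sum|B_j|)^2\le A\|B\|^2+\|B'\|^2/A$. The best choice of $A$ yields
$$\Big(\sum|B_j|\Big)^2\le2\|B\|\|B'\|\le2\sqrt{10.5}\;t_0<\frac14.\qquad∎$$

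Fix one of these multipliers, and set
$$
a=b=10^{-4}\kappa^{-\frac p{2p-1}},\qquad \eta=\frac a\mu,\qquad \rho=1-\frac a2,\qquad \alpha=\frac{1-a}\rho. \tag{11}
$$
Then $h=a^2/\mu$, $\beta=(1-a)^2$ and $1-\alpha\ge a/2$.

**Lemma 5 (Positivity of the weighted symbol).** *For all $\theta\in[0,\pi]$ and $\lambda\in[\mu,L]$,*
$$\widetilde S:=\operatorname{Re}\Big[M(w)(w-\alpha)\Big(w^{-1}+\alpha^2w-\frac{1+\beta-h\lambda}\rho\Big)\Big]\ge\frac{a^3}{48}.$$

*Proof.* Let
$$\zeta=e^{i\theta/2}-\alpha e^{-i\theta/2}=(1-\alpha)\cos(\theta/2)+i(1+\alpha)\sigma,\qquad \omega=\frac{a^2(\lambda/\mu-1)}\rho.$$
Then $w-\alpha=e^{i\theta/2}\zeta$, and the last factor in $\widetilde S$ equals $\bar\zeta^2+\omega$. Write $e^{i\theta/2}M=\psi+i\phi$. Using $\psi\cos(\theta/2)=\operatorname{Re}M-\sigma\phi$, we get
$$\widetilde S=(1-\alpha)\big(|\zeta|^2+\omega\big)\operatorname{Re}M+2\sigma\phi\,\big(\alpha|\zeta|^2-\omega\big).$$
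Here $\operatorname{Re}M\ge1/6$, $|\zeta|^2=(1-\alpha)^2+4\alpha t$ and $0\le\omega\le\kappa a^2/\rho$.

If $\alpha|\zeta|^2\ge\omega$, then $\widetilde S\ge(1-\alpha)^3/6\ge a^3/48$.

Otherwise $t\le\omega/(4\alpha^2)\le\kappa a^2$. By (10) and (11),
$$\sigma\phi\le(174\,\kappa a^2)^p=174^p\,10^{-4(2p-1)}\,a\le\frac a{24}.$$
Hence
$$\widetilde S\ge\frac{(1-\alpha)^3}6+\omega\Big(\frac{1-\alpha}6-2\sigma\phi\Big)\ge\frac{a^3}{48}.\qquad∎$$

### 4.2. A one-step inequality

**Proposition 2.** *Assume (11) and $(m+1)a\le1/3$. There is a real function $V$ of $m$ steps of the method such that, for every problem satisfying Assumption 1 and every state,*
$$\rho^{-2}V(\xi^+)+\|x\|^2\le V(\xi). \tag{12}$$
*It is a quadratic form in the iterates, with coefficients affine in $H$, plus a linear combination of $r(v_0),\dots,r(v_m)$.*

*Proof.* Consider a run of $m+1$ steps. Let a tilde denote multiplication of a vector of index $j$ by $\rho^{-j}$. Put $D_j=\rho^{-2j}r(v_j)$ and $D_j^*=\rho^{-2j}r^*(s_j)$. Both are nonnegative. Let $i_\ell=1$ for $\ell\ge0$ and $i_\ell=m+1$ for $\ell<0$, and define
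$$J=\langle\tilde s_1,\tilde v_1\rangle-\sum_\ell c_\ell\langle\tilde s_{i_\ell},\tilde v_{i_\ell+\ell}\rangle.$$
We bound $J$ from below by convexity and from above by Lemma 5.

*Lower bound.* We have $\langle\tilde s_1,\tilde v_1\rangle=D_1^*+D_1$. Since $\rho^{m+1}\ge5/6$, the Fenchel–Young inequality gives
$$\langle\tilde s_i,\tilde v_j\rangle\le\rho^{i-j}D_i^*+\rho^{j-i}D_j\le\tfrac65(D_i^*+D_j)$$
for all the indices involved. As $\frac65\sum c_\ell\le1$,
$$J\ge\frac65\sum_\ell c_\ell\big[(D_1^*-D_{i_\ell}^*)+(D_1-D_{i_\ell+\ell})\big].$$
Each difference telescopes. Thus
$$J\ge\Lambda^+-\Lambda, \tag{13}$$
where $\Lambda$ is a fixed linear combination of $D_0,\dots,D_m$ and $D_1^*,\dots,D_m^*$. The superscript $+$ raises all indices by one.

*Upper bound.* First let $H=\lambda$ be scalar. By (3), $-J-\frac\mu{50}\tilde x_0^2$ is a quadratic form in $\tilde x_0,\dots,\tilde x_{m+2}$, affine in $\lambda$. Its symbol is obtained by substituting $\tilde x_j=w^{-j}$ and using the real inner product of $\mathbb C$. By Lemma 5, this symbol is
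$$\frac{\rho^2}{ah}\,\widetilde S-\frac\mu{50}\ge\frac{\rho^2\mu}{48}-\frac\mu{50}\ge0.$$
By the Fejér–Riesz theorem, it equals $|\sum_{j=0}^{m+2}e_jw^j|^2$ for some real numbers $e_j$.

Subtracting $(\sum e_j\tilde x_j)^2$ leaves a form with zero symbol. Every diagonal of its matrix has sum zero. Taking partial sums along the diagonals writes it as $W^+-W$, with $W$ a quadratic form in $\tilde x_0,\dots,\tilde x_{m+1}$.

Construct $W$ for $\lambda=\mu$ and $\lambda=L$, interpolate affinely in $\lambda$, and sum over an eigenbasis of $H$. This gives
$$-J-\frac\mu{50}\|x_0\|^2\ge W^+-W. \tag{14}$$

Set $V=\frac{50}\mu(W+\Lambda)$. It has the stated form, because $x_{m+1}=(1-a)x_m+av_m$ and $r^*(s_j)=\langle s_j,v_j\rangle-r(v_j)$. The scaling gives $\frac{50}\mu(W^++\Lambda^+)=\rho^{-2}V(\xi^+)$. Adding (13) and (14) proves (12). ∎

### 4.3. Nonnegativity

The sign of $V$ is not visible from its construction. We obtain it by continuation, following the homotopy idea of [10].

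**Lemma 6.** *The function of Proposition 2 satisfies $V(\xi)\ge\|x\|^2$.*

*Proof.* Fix $r$ and $H$. For $\vartheta\in[0,1]$, let $H_\vartheta=\mu I+\vartheta(H-\mu I)$, and let $V_\vartheta$ be the corresponding function. The constants below do not depend on $\vartheta$ or on the start.

First consider states with $v=\operatorname{prox}_{\eta r}(y)$, parametrized by $X=(x,y)$. One step is the map
$$\Phi_\vartheta(x,y)=\big(x',\ (1-a)v+(aI-\eta H_\vartheta)x'\big),\qquad x'=(1-a)x+av.$$
These maps fix zero and are uniformly Lipschitz. They also satisfy
$$\|\Phi_\vartheta X-\Phi_{\vartheta'}X\|\le C|\vartheta-\vartheta'|\,\|X\|.$$
With $s_0=(y-v)/\eta$, we have $0\le r(v_j)\le\langle s_j,v_j\rangle$ for all $j\ge0$. Hence $|V_\vartheta(X)|\le C_1\|X\|^2$.

Call $\vartheta$ *good* if $\rho^{-k}\Phi_\vartheta^kX\to0$ for every $X$. At $\vartheta=0$, we have $aI-\eta H_0=0$. Thus $\|y_k\|\le(1-a)^k\|y_0\|$ and $\|x_k\|=O(k(1-a)^k)$. Since $1-a<\rho$, zero is good.

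If $\vartheta$ is good, summing (12) gives
$$\sum_{k\ge0}\rho^{-2k}\|x_k\|^2\le V_\vartheta(X)\le C_1\|X\|^2. \tag{15}$$
For $k\ge1$, $y_k$ is a linear function of $x_{k-1}$ and $x_k$ with bounded coefficients. Therefore
$$\sum_{k\ge0}\rho^{-2k}\|\Phi_\vartheta^kX\|^2\le C_2\|X\|^2.$$
Fix an integer $N\ge16C_2$. For each $X$, some $k\in\{1,\dots,N\}$ satisfies $\rho^{-k}\|\Phi_\vartheta^kX\|\le\|X\|/4$.

By the Lipschitz estimates, there is $\epsilon>0$, independent of $\vartheta$ and $X$, such that the same $k$ satisfies $\rho^{-k}\|\Phi_{\vartheta'}^kX\|\le\|X\|/2$ whenever $|\vartheta'-\vartheta|\le\epsilon$. Repeating this over blocks of length at most $N$ shows that $\vartheta'$ is good. After finitely many increments, we find that $1$ is good.

By (15), $V\ge0$ at every state whose $v$ is a proximal point. Every successor is such a state, so (12) gives $V(\xi)\ge\|x\|^2$ in general. ∎

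### 4.4. The tradeoff

**Theorem 2 (Construction).** *For every $\kappa>1$ and every integer $d\ge0$, there is a tuning $b=a$, $\eta=a/\mu$ with a Lyapunov function $V$ of order at most $d$ that uses no probe and no archive. For every problem satisfying Assumption 1,*
$$\|x_k\|^2\le V(\xi_k)\le(1-a/2)^{2k}\,V(\xi_0).$$
*One can take*
$$a\ge7\cdot10^{-5}\,\kappa^{-\frac12-\frac{32}{d+1}},$$
*and $a=10^{-4}\kappa^{-(d+1)/(2d+1)}$ if $d\le3$.*

*Proof.* We choose $(m,p)$ in Lemma 4 and use (11).

If $d\le3$, take $(d,d+1)$. If $4\le d\le63$, take $(3,4)$. In both cases the exponent $p/(2p-1)$ is at most $1\le\frac12+\frac{32}{d+1}$.

If $d\ge64$, take $(64n,n+2)$ with $n=\min\{\lfloor d/64\rfloor,\lceil\log\kappa\rceil\}$. Then $a=10^{-4}\kappa^{-1/2-1/(4n+6)}$. If $n=\lfloor d/64\rfloor$, then $1/(4n+6)\le16/(d+1)$. Otherwise $\kappa^{-1/(4n+6)}\ge e^{-1/4}>0.7$.

In every case,
$$(m+1)a\le10^{-4}(64\log\kappa+65)/\sqrt\kappa<1/3.$$
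Proposition 2 and Lemma 6 now give (4) and the stated contraction. ∎

Let $\varrho_d(\kappa)$ be the infimum of the rates of all tunings that admit a Lyapunov function of order at most $d$.

**Corollary 1 (Order and rate).** *For all $\kappa>1$ and $d\ge0$,*
$$3\cdot10^{-5}\,\kappa^{-\frac12-\frac{32}{d+1}}\ \le\ 1-\varrho_d(\kappa)\ \le\ 10^6\,\kappa^{-\frac12-\frac1{4d+2}}.$$
*For $d=0,1,2,3$, the quantity $1-\varrho_d(\kappa)$ is of exact order $\kappa^{-1}$, $\kappa^{-2/3}$, $\kappa^{-3/5}$ and $\kappa^{-4/7}$, respectively.*

*Order $64\lceil\log\kappa\rceil$ suffices to prove the rate $1-3\cdot10^{-5}\kappa^{-1/2}$. Conversely, if a tuning has rate at most $1-c\,\kappa^{-1/2}$, with $0<c\le1$, then each of its Lyapunov functions has order*
$$d\ge\frac{\log\kappa}{4\log(10^6/c)}-\frac12.$$

*Proof.* The first two claims combine Theorems 1 and 2. The third is the case $n=\lceil\log\kappa\rceil$ in the proof of Theorem 2. For the last, Theorem 1 gives $\kappa^{1/(4d+2)}\le10^6/c$. ∎

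**Remark 4 (Consequence for automated searches).** Fix an order $d$, and take the accelerated tuning of Corollary 1. For all large $\kappa$, a search among dimension-free Lyapunov functions of order $d$ finds no proof that this tuning converges. Optimizing the tuning together with the function loses a polynomial factor in $\kappa$. The constants above are not optimized, so these conclusions are asymptotic.

## 5. Conclusion

For constant-parameter Prox-NAG-GS on regularized quadratics, Lyapunov functions of order $d\ge1$ reach the condition-number exponent $\frac12+\Theta(1/d)$. Acceleration requires order $\Theta(\log\kappa)$. The barrier applies to arbitrary functions of the transcript. It also allows adaptive probes and unlimited storage of past vectors, within the rules of Section 2.3.

Several questions remain. For $d\ge4$, our bounds do not determine the exact exponent. The barrier does not cover time-varying parameters, or query rules that are discontinuous or not equivariant. It also uses dimension $16d+12$, so smaller Lyapunov functions may exist in a fixed low dimension or for special regularizers.
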